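\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\hE}{\hat{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\pf}{\noindent\textbf{Proof}\ }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf Consistency, $G$-normal limit and exact minimax risk of least squares estimation for stochastic differential equations under distribution uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of the drift parameter of a discretely observed stochastic differential equation driven by $G$-Brownian motion. We first prove that the least squares estimator is consistent quasi surely in every dimension, without stationarity, ergodicity or knowledge of the volatility. For dissipative equations we then determine the exact local asymptotic minimax risk over all adapted volatilities, and we construct an explicit robust least squares estimator which attains it. The normalized error has a $G$-normal limit for convex test functions in every dimension, and for general test functions in the scalar case. For the Ornstein--Uhlenbeck process with variance ratio $\kappa$, the minimax constant is of order $\kappa^{1/3}$, while the constant of ordinary least squares is at least of order $\kappa$.

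\medskip\noindent{\small\bf Key words:} $G$-SDE; sublinear expectation; least squares estimator; strong consistency; $G$-normal distribution; local asymptotic minimax risk.

\medskip\noindent{\small\bf MR Subject Classification:} 60H10, 60G65, 62M05.
\end{abstract}

\section{Introduction}

A diffusion is usually recorded only at discrete times, and its parameters have to be recovered from these records. When the law of the noise is fixed, this problem is well understood. Kasonga \cite{Ka} proved the strong consistency of the least squares estimator (LSE), Kessler \cite{Ke} constructed efficient estimators, and Gobet \cite{Go} established local asymptotic normality. For autoregressions, Xu and Phillips \cite{XP} showed that estimated weights restore efficiency when the variance is an unknown, piecewise regular function of time.

Under distribution uncertainty, the law of the noise is only known to belong to a set of priors. Peng's theory of sublinear expectation \cite{Pe} describes this situation. Regression in this framework is studied by Lin et al.\ \cite{LSWY} and by Yang and Yao \cite{YY}. For the long time behaviour of equations driven by $G$-Brownian motion ($G$-SDEs), see Hu et al.\ \cite{HLWZ}, Feng and Zhao \cite{FZ}, Huang et al.\ \cite{HLPQ}, and Zhao and Zhao \cite{ZZ}.

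The closest earlier work is that of Fei and Fei \cite{FF}. Their Theorem 3.2 states that a weighted LSE for a scalar $G$-SDE is consistent quasi surely. It requires a stationary and ergodic solution with moments of order greater than eight and a sampling step of order $n^{-1/2}$. It also assumes that the martingale part of the contrast tends to zero uniformly. The estimator involves the unobserved volatility. The consistency and the limit distribution of a robust LSE are left there for future study, and we know of no later work which settles these questions.

In this paper we improve that theorem in two stages. Theorem \ref{T1} gives consistency for any dimensions of the state and the parameter, any polynomial sampling step, and estimators which use only the data. Stationarity, ergodicity and the hypothesis on the martingale part are removed, and fourth moments of the solution suffice. Theorem \ref{T2}, the main result, concerns smooth dissipative equations. It gives a robust LSE with a quasi sure rate and a $G$-normal limit, and shows that its asymptotic worst case risk cannot be improved, even in the constant. For the squared error this constant is
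$$\sup_v\ \tr(I_v^{-1}),$$
where $I_v$ is the Fisher information of the diffusion whose covariance is the function $v$ of the state.

The difficulty is that the volatility has no regularity. It may oscillate inside one sampling interval, and it may react to the current estimation error. Hence neither the optimal weights nor the information can be predicted from the past. We show that a linear matrix recursion, used on two time scales, has the same effect on average as a correct prediction, whatever the volatility does.

Several ingredients are borrowed. Minimax estimation through least favourable information goes back to Huber \cite{Hu}, and the one-step correction to Le Cam. Predictable matrix weights are used for adaptively collected data in \cite{DMST,YKZ}. Our recursion is of the classical least mean squares type, and its use against an arbitrary sequence follows the idea of calibration \cite{FV}. Occupation measures and chattering are standard in stochastic control \cite{ABG}. The barrier in Lemma \ref{Locc} is Hopf's, and the smoothing in Lemma \ref{Linf} is taken from \cite{Fi}.

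Section 2 fixes the notation and lists the results that we quote. Section 3 states the theorems and proves them from the lemmas of Section 4. Section 5 treats an example, and Section 6 concludes.

\section{Preliminaries on sublinear expectation}

We write $\preceq$ for the usual order of symmetric matrices, $|A|$ for the operator norm, and $A^s=(A+A^\top)/2$. The letter $Z$ denotes a standard normal vector.

\begin{definition}
Let $\Gamma$ be a compact convex set of nonnegative definite $d\times d$ matrices. Let $B$ be a continuous adapted $\R^d$-valued process on a filtered space $(\Omega,\mathcal F,(\mathcal F_t))$, with $B_0=0$. A probability $P$ is a prior if $B$ is a $P$-martingale and $d\br B_t=v_t\,dt$ with $v_t\in\Gamma$. For a family $\mathcal P$ of priors put
$$\hE[\,\cdot\,]=\sup_{P\in\mathcal P}E_P[\,\cdot\,],\qquad \mathbb V(A)=\sup_{P\in\mathcal P}P(A).$$
A property holds quasi surely (q.s.) if it holds outside a set $A$ with $\mathbb V(A)=0$.
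\end{definition}

Let $\mathcal P_\Gamma$ be the family of all priors on the canonical space. For this family, $\hE$ extends the $G$-expectation with $G(A)=\frac12\sup_{u\in\Gamma}\tr(Au)$, and $B$ is a $G$-Brownian motion (see \cite{DHP} and \cite[Remark 3.6]{DNS}). The $G$-normal distribution with covariance set $\Gamma$ is
$$\mathcal N_\Gamma[\varphi]=\sup_{P\in\mathcal P_\Gamma}E_P\varphi(B_1).$$

Positive constants $c,C$ may change from line to line and depend neither on $n$ nor on the prior. We write $\xi=O_*(\epsilon_n)$ if $\hE|\xi/\epsilon_n|^q$ is bounded for every $q\ge1$, and $\xi=o_*(1)$ if $\hE|\xi|^q\to0$ for every $q\ge1$. Events are \emph{negligible} if their capacity is $O(n^{-q})$ for every $q$. These bounds are always uniform in the time indices involved. Thus a union of polynomially many negligible events is negligible. By the Borel--Cantelli lemma, negligible events q.s.\ occur for only finitely many $n$. An $O_*(1)$ variable which tends to zero in capacity is $o_*(1)$.

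Besides classical stochastic calculus under each prior, we use the following results.

\begin{lemma}[Exponential inequality, {\cite[Chapter IV]{RY}}]\label{Fexp}
A real continuous local martingale $M$ with $M_0=0$ satisfies $P(|M_t|\ge x,\ \br M_t\le y)\le2e^{-x^2/(2y)}$ for $x,y>0$.
\end{lemma}

\begin{lemma}[Peng's central limit theorem, {\cite[Section 2.4]{Pe}}]\label{Fclt}
Let $\mathcal S$ be a bounded set of covariance matrices with closed convex hull $\Sigma$, and let $\mathcal T_l\varphi(y)=\sup_{S\in\mathcal S}E\varphi(y+(S/l)^{1/2}Z)$. Then $(\mathcal T_l)^l\varphi(0)\to\mathcal N_\Sigma[\varphi]$ as $l\to\infty$, for every bounded Lipschitz $\varphi$.
\end{lemma}

\begin{lemma}\label{Fdiff}
Let $\mathcal Af=g\cdot\nabla f+\frac12\tr(v\nabla^2f)$, where $g,v$ are locally Lipschitz and $v$ is bounded and uniformly positive definite.

{\rm(1) (Superposition, \cite[Theorem 2.5]{Tr})} If a probability $\nu$ satisfies $\int|g|d\nu<\infty$ and $\int\mathcal Af\,d\nu=0$ for all $f\in C_c^\infty$, then on every finite interval the martingale problem for $\mathcal A$ has a solution with all marginals equal to $\nu$.

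{\rm(2) (Harnack inequality, \cite{KS})} If $f\ge0$ solves $\partial_tf=\mathcal Af$ on $(0,3)\times\{|x|<2R\}$, then $f(1,0)\le Cf(2,x)$ for $|x|\le R$. Here $C$ depends only on $d$, $R$, the ellipticity constants and $\sup_{|x|\le2R}|g|$.
\end{lemma}

\begin{lemma}[Harris' theorem, {\cite[Theorems 1.2 and 1.3]{HM}}]\label{Fharris}
Let a Markov kernel $\Pi$ satisfy $\Pi f\le\gamma f+K$ with $f\ge0$ and $0<\gamma<1$. Suppose that $\Pi(x,\cdot)\ge\alpha\nu$ on $\{f\le R\}$ for a probability $\nu$, some $\alpha>0$ and some $R>2K/(1-\gamma)$. Then $\Pi$ has a unique invariant law $\pi$, and $\|\Pi^j(x,\cdot)-\pi\|_{TV}\le C(1+f(x))e^{-cj}$, where $c,C$ depend only on $\gamma,K,\alpha,R$.
\end{lemma}

\begin{lemma}[H\'ajek--Le Cam bound, {\cite[Section 8.7]{vdV}}]\label{Flam}
Let $I$ be positive definite, and let the laws $Q_{n,z}$ satisfy, under $Q_{n,0}$ and for every $z\in\R^p$,
$$\log(dQ_{n,z}/dQ_{n,0})=z^\top Z_n-\tfrac12z^\top Iz+o_P(1),\qquad Z_n\Rightarrow N(0,I).$$
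Then all statistics $U_n$ and all even convex $\varphi\ge0$ satisfy
$$\lim_{R\to\infty}\liminf_n\sup_{|z|\le R}E_{Q_{n,z}}\varphi(U_n-z)\ge E\varphi(I^{-1/2}Z).$$
\end{lemma}

\section{Consistency and optimality of least squares estimator}

From now on $\underline\sigma^2\Id\preceq u\preceq\bar\sigma^2\Id$ for all $u\in\Gamma$, with $\underline\sigma>0$. We consider
\begin{equation}\label{SDE}
dX_t=a(\theta,X_t)\,dt+b(X_t)\,d\br B_t+dB_t
\end{equation}
in $\R^d$. Here $X_0$ is $\mathcal F_0$-measurable, $a:\Theta\times\R^d\to\R^d$, and $b(x)$ is a linear map from $d\times d$ matrices to $\R^d$. The functions $a,b$ are known. The true parameter is $\theta^0$ unless it is shown as a subscript of $\hE$ or otherwise specified. Put
$$\mu_\theta(x,u)=a(\theta,x)+b(x)u,\qquad \mathcal L^u_\theta f=\mu_\theta(\cdot,u)\cdot\nabla f+\tfrac12\tr(u\nabla^2f).$$

\begin{assumption}\label{A}
{\rm(A1)} $\Theta\subset\R^p$ is compact.

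{\rm(A2)} There is a continuous function $D\ge0$ such that, for all $\theta,\psi,x,y$,
$$|a(\theta,x)-a(\theta,y)|+|b(x)-b(y)|\le C|x-y|,\qquad|a(\theta,x)-a(\psi,x)|\le D(x)|\theta-\psi|.$$

{\rm(A3)} $\sup_{t\ge0}\hE[|X_t|^4+D(X_t)]<\infty$.

{\rm(A4)} For $\theta\ne\theta^0$, the function $\phi(\theta,\cdot)=a(\theta,\cdot)-a(\theta^0,\cdot)$ is not identically zero.
\end{assumption}

We observe $x_i=X_{t_i}$ at the times $t_i=ih$, $0\le i\le n$, where
$$h=\Delta n^{-\beta},\qquad T=nh,\qquad\Delta>0,\quad0<\beta<1.$$
Write $\Delta_iX=X_{t_{i+1}}-X_{t_i}$, and similarly for other processes. Let $w_i$ be $\mathcal F_{t_i}$-measurable symmetric matrices, possibly depending on $n$, with $c\,\Id\preceq w_i\preceq C\,\Id$. The LSE $\tilde\theta_n$ is any measurable minimizer over $\Theta$ of
\begin{equation}\label{LS}
\mathbb S_n(\theta)=\sum_{i<n}\big|w_i^{1/2}(Y_i-ha(\theta,x_i))\big|^2,\qquad Y_i=\Delta_iX-b(x_i)(\Delta_iX\Delta_iX^\top).
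\end{equation}
For $w_i=\Id$ it depends only on the data. In the proofs we use
$$\xi_i=1+|x_i|,\qquad\zeta_i=1+h^{-1/2}\sup_{t_i\le t\le t_{i+1}}|B_t-B_{t_i}|.$$
The Burkholder--Davis--Gundy (BDG) inequality gives $\zeta_i=O_*(1)$.

\begin{theorem}\label{T1}
Let $\mathcal P$ be any family of priors, and let Assumption \ref{A} hold. Then $\tilde\theta_n\to\theta^0$ q.s.
\end{theorem}

\pf Fix a prior, and fix $\delta>0$ with $4\delta<\min(\beta,1-\beta)$. The following statements hold almost surely for large $n$.

Let $X_j^*=1+\sup_{j\le t\le j+1}|X_t|$. By (A3) and the Gronwall and BDG inequalities, $\sup_jE(X_j^*)^4<\infty$. Markov's inequality and the Borel--Cantelli lemma along the powers of two give
$$\sum_{j\le T}(X_j^*)^4=O(T(\log T)^{3/2}).$$
Therefore $n^{-1}\sum_i\xi_i^4=O((\log n)^{3/2})$ and $T^{-1}\int_0^T|X_t|^2dt=o(\log n)$. The Borel--Cantelli lemma also gives $\max_i\zeta_i^2\le n^{\delta/2}$ and $\sum_iD(x_i)\le n^3$.

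With $e_i=Y_i-ha(\theta^0,x_i)$ we have
\begin{equation}\label{dec}
\frac{\mathbb S_n(\theta)-\mathbb S_n(\theta^0)}{hT}=\frac1n\sum_i|w_i^{1/2}\phi(\theta,x_i)|^2-\frac2T\sum_i\phi(\theta,x_i)^\top w_ie_i.
\end{equation}
By Lemma \ref{Lnoise} with $g=\phi$ and $r=1$, the last term is $o(n^{-\delta})$ uniformly in $\theta$. By Lemma \ref{Locc}, each fixed ball $U$ satisfies $n^{-1}\sum_i1_U(x_i)\ge n^{-\delta}$.

Let $\epsilon>0$. By (A4), continuity and compactness, there are $c>0$ and finitely many balls such that, whenever $|\theta-\theta^0|\ge\epsilon$, we have $|\phi(\theta,\cdot)|\ge c$ on one of them. So (\ref{dec}) is positive for all such $\theta$, and $|\tilde\theta_n-\theta^0|<\epsilon$. \epf

\begin{remark}\rm
The hypotheses of \cite[Theorem 3.2]{FF} imply Assumption \ref{A}. For $b=0$, that theorem follows by taking $d=p=1$, $\beta=1/2$ and $w_i=1/v_{t_i}$. For $b\ne0$, the contrast in \cite{FF} subtracts $b(x_i)v_{t_i}h$ where (\ref{LS}) subtracts $b(x_i)(\Delta_iX)^2$. Some such change is needed, because $v_t$ is defined only for almost every $t$. Indeed, let $a=-\theta x$, $b=-x$ and $v_t=\underline\sigma^2$, and redefine $v_t$ as $\bar\sigma^2$ on the countable set of sampling times. The former contrast then estimates $\theta^0+\underline\sigma^2-\bar\sigma^2$.
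\end{remark}

We turn to the limit distribution and the optimal risk. Let $\dot a=\partial_\theta a$, a $d\times p$ matrix.

\begin{assumption}\label{B}
The initial value is a fixed point, $\mathcal P=\mathcal P_\Gamma$, and {\rm(A1), (A2), (A4)} hold. Moreover:

{\rm(B1)} $\Theta$ is convex and $\theta^0$ is an interior point. The functions $a,b$ are $C^2$, and their derivatives up to order two have polynomial growth in $x$, uniformly in $\theta$.

{\rm(B2)} $x\cdot\mu_\theta(x,u)\le C-c|x|^2$ for all $\theta\in\Theta$, $x\in\R^d$, $u\in\Gamma$.

{\rm(B3)} For $z\ne0$, the function $\dot a(\theta^0,\cdot)z$ is not identically zero.

{\rm(B4)} $\beta>1/3$ if $d=1$ or $b=0$, and $\beta>1/2$ otherwise.
\end{assumption}

Condition (B4) includes the sampling scheme of \cite{FF}. Let $\mathcal V$ be the set of smooth maps $v:\R^d\to\Gamma$, which we call \emph{feedbacks}. Given $\theta$ and $v$, the diffusion with generator $\mathcal L_\theta^{v(x)}$ defines a prior under which $v_t=v(X_t)$. Let $\pi_v$ be its invariant law for $\theta=\theta^0$, and put
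$$F(x,u)=\dot a(\theta^0,x)^\top u^{-1}\dot a(\theta^0,x),\qquad I_v=\int F(x,v(x))\,\pi_v(dx),$$
$$\Sigma=\text{the closed convex hull of }\{I_v^{-1}:v\in\mathcal V\}.$$
By Lemma \ref{Linf}, these objects are well defined and $\Sigma$ is compact.

We now construct the estimator. Let $n_0=\lceil n/\log n\rceil$. Let $\check\theta$ minimize (\ref{LS}) with $w_i=\Id$ and the sum restricted to $i<n_0$, and write $\dot a_i=\dot a(\check\theta,x_i)$. Put
$$\ell=\lceil n^{\min(\beta,1-\beta)/5}\rceil,\qquad L=\ell^3h\lceil1/(\ell^2h)\rceil,\qquad N=\lfloor(n-n_0)h/L\rfloor.$$
Then $\ell^3h\le C\ell^{-2}$, $\ell^5\le CT$, $L\sim\ell$ and $NL\sim T$. Starting at $t_{n_0}$, form $N$ consecutive \emph{blocks} of duration $L$, and divide them into \emph{cells} of duration $\ell h$. Number both the cells and the blocks consecutively from zero. Let $j(i)$ and $k(i)$ be the cell and the block which contain $[t_i,t_{i+1})$. With $W_0=0$ and $\Lambda_0=0$, define
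\begin{align}
V_j&=\frac1{\ell h}\sum_{j(i)=j}\Delta_iX\Delta_iX^\top,&W_{j+1}&=W_j+\ell^{-1}(\Id-W_jV_j),\label{W}\\
J_k&=\frac hL\sum_{k(i)=k}\dot a_i^\top W_{j(i)}\dot a_i,&\Lambda_{k+1}&=\Lambda_k+\ell^{-1}(\Id-\Lambda_kJ_k).\label{Lam}
\end{align}
Let $Y_i^*=Y_i-\frac13(b'-2b^2)(x_i)(\Delta_iX)^3$ if $d=1$, and $Y_i^*=Y_i$ otherwise. The \emph{robust LSE} $\hat\theta_n$ is the projection onto $\Theta$ of
\begin{equation}\label{RLSE}
\check\theta+\frac1{NL}\sum_iK_i\big(Y_i^*-ha(\check\theta,x_i)\big),\qquad K_i=\Lambda_{k(i)}\dot a_i^\top W_{j(i)},
\end{equation}
where the sum runs over the $N$ blocks. This is one Gauss--Newton step for weighted least squares, in which (\ref{W}) supplies the weights and (\ref{Lam}) replaces the inverse Hessian. It uses neither $v_t$ nor $\Gamma$, and $K_i$ is $\mathcal F_{t_i}$-measurable.

\begin{theorem}\label{T2}
Let Assumption \ref{B} hold.

{\rm(i)} $|\hat\theta_n-\theta^0|=O(\sqrt{\log T/T})$ q.s.

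{\rm(ii)} For every $R>0$ and every convex $\varphi$ of polynomial growth,
$$\sup_{|\theta-\theta^0|\le R/\sqrt T}\Big|\hE_\theta\,\varphi\big(\sqrt T(\hat\theta_n-\theta)\big)-\mathcal N_\Sigma[\varphi]\Big|\to0.$$
If $d=p=1$, this holds for every continuous $\varphi$ of polynomial growth. In that case the limit law is the $G$-normal distribution $\mathcal N(0,[1/\sup_vI_v,\ 1/\inf_vI_v])$.

{\rm(iii)} Let $\varphi(y)=y^\top Qy$ with $Q\succeq0$, or $\varphi(y)=\psi(z^\top y)$ with $z\in\R^p$ and $\psi\ge0$ even, convex and of polynomial growth. Then every sequence of estimators $\theta_n^*$, even if it uses the whole path $(X_t)_{t\le T}$, satisfies
$$\lim_{R\to\infty}\liminf_n\sup_{|\theta-\theta^0|\le R/\sqrt T}\hE_\theta\,\varphi\big(\sqrt T(\theta_n^*-\theta)\big)\ \ge\ \sup_{v\in\mathcal V}E\varphi(I_v^{-1/2}Z)=\mathcal N_\Sigma[\varphi].$$
By {\rm(ii)}, equality holds for $\hat\theta_n$, for all these losses at once.
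\end{theorem}

\pf Take any sequence of true parameters $\theta_n=\theta^0+O(T^{-1/2})$, and let $M^n$ and $\tau$ be as in Lemma \ref{Lmart}.

(i) Take $\theta_n=\theta^0$. Outside a negligible event, $|\br{M^n}_1|\le C$. So Lemma \ref{Fexp} gives $\sum_n\mathbb V(|M_1^n|>C'\sqrt{\log n})<\infty$ for large $C'$. Now apply Lemma \ref{Lmart}(a) and the Borel--Cantelli lemma.

(ii) By Lemma \ref{Lmart}(a),(b), it suffices to prove $\hE\varphi(M_1^n)\to\mathcal N_\Sigma[\varphi]$. By (b), the BDG inequality and Kolmogorov's criterion, $(M^n,\br{M^n})$ is tight under any sequence of priors and has bounded moments of all orders. Every limit point is therefore a continuous martingale $M$ together with its bracket.

\emph{Upper bound.} Choose priors which attain $\hE\varphi(M^n_1)$ up to $1/n$, and consider any limit point. By Lemma \ref{Lmart}(c) for rational $s<t$, we have $d\br M_t=S_t\,dt$ with $S_t\in\Sigma^\downarrow$. If $d=p=1$, then $S_t\in\Sigma$, so $E\varphi(M_1)\le\mathcal N_\Sigma[\varphi]$ by definition. In general, let $S_t'$ be the element of least Frobenius norm in $\{S\in\Sigma:S\succeq S_t\}$, and let $B^0$ be an independent standard Brownian motion. The law of
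$$M'=M+\int_0^\cdot(S_t'-S_t)^{1/2}dB_t^0$$
belongs to $\mathcal P_\Sigma$. For convex $\varphi$, Jensen's inequality given $M$ yields $E\varphi(M_1)\le E\varphi(M_1')\le\mathcal N_\Sigma[\varphi]$.

\emph{Lower bound.} Convexity is not needed here, and by the moment bounds we may take $\varphi$ bounded and Lipschitz. Fix $l\ge1$ and a finite set $\mathcal V_0\subset\mathcal V$. Put $\varphi_l=\varphi$ and
$$\varphi_j(y)=\max_{v\in\mathcal V_0}E\varphi_{j+1}\big(y+(lI_v)^{-1/2}Z\big),\qquad0\le j<l.$$
Define a prior by using, on $[\tau(j/l),\tau((j+1)/l)]$, the first feedback $v^j\in\mathcal V_0$ which attains this maximum at $y=M^n_{j/l}$. At other times use a constant covariance. This prior is obtained by solving successively finitely many SDEs with locally Lipschitz coefficients of linear growth.

Pass to a subsequence along which $(M^n,\br{M^n},v^0,\dots,v^{l-1})$ converges in law. In the limit, $M$ is a martingale for the filtration generated by itself and the feedbacks already chosen. Each $v^j$ is still a maximizer at $M_{j/l}$, because this is a closed condition. By Lemma \ref{Lmart}(d), $d\br M_t=I_{v^j}^{-1}dt$ on $[j/l,(j+1)/l]$. By L\'evy's theorem the corresponding increment is conditionally normal, so $E\varphi(M_1)=\varphi_0(0)$. Hence $\liminf_n\hE\varphi(M^n_1)\ge\varphi_0(0)$.

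Let $\mathcal V_0$ increase to a countable set whose matrices $I_v$ are dense in $\{I_v:v\in\mathcal V\}$. By monotone convergence, $\varphi_0(0)$ tends to $(\mathcal T_l)^l\varphi(0)$ with $\mathcal S=\{I_v^{-1}:v\in\mathcal V\}$. Lemma \ref{Fclt} completes the proof of (ii).

(iii) Fix $v\in\mathcal V$. For each $\theta$, bound $\hE_\theta$ from below by the expectation under the prior defined by $(\theta,v)$. By Girsanov's theorem, the log-likelihood ratio of $(X_t)_{t\le T}$ for $\theta=\theta^0+z/\sqrt T$ against $\theta^0$ is, under the latter law,
$$\int_0^T\phi(\theta,X_t)^\top v(X_t)^{-1}dB_t-\frac12\int_0^T|v(X_t)^{-1/2}\phi(\theta,X_t)|^2dt.$$
Here $\phi(\theta,X_t)=T^{-1/2}\dot a(\theta^0,X_t)z+O_*(T^{-1})$. The ergodic theorem and the martingale central limit theorem give the expansion required in Lemma \ref{Flam}, with $I=I_v$. Apply that lemma and take the supremum over $v$.

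It remains to identify this supremum with $\mathcal N_\Sigma[\varphi]$. For the quadratic loss, both equal $\sup_v\tr(QI_v^{-1})$. Under a prior in $\mathcal P_\Sigma$, the variable $z^\top B_1$ is a Brownian motion stopped at a time at most $s^2=\sup_vz^\top I_v^{-1}z$. Thus $\mathcal N_\Sigma[\psi(z^\top\cdot)]\le E\psi(sZ)$ by Jensen's inequality, and the constant covariances $I_v^{-1}$ approach this bound. \epf

\section{Several lemmas}

Throughout this section $n$ is large. A \emph{run} is a set of consecutive indices $i$ whose intervals $[t_i,t_{i+1})$ have total length $\lambda\ge\ell$. A bar over an indexed quantity denotes its mean over the indices under discussion. The first two lemmas use only (A1) and (A2), and they hold uniformly in the true parameter $\vartheta\in\Theta$.

\begin{lemma}\label{Lnoise}
Let $e_i=Y_i-ha(\vartheta,x_i)$. Then
\begin{equation}\label{step}
e_i=\Delta_iB-b(x_i)(\Delta_iB\Delta_iB^\top-\Delta_i\br B)+r_i,\qquad|r_i|\le Ch^{3/2}\xi_i^3\zeta_i^2.
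\end{equation}
Let $g:\Theta\times\R^d\to\R^d$ satisfy $|g|\le C(1+|x|)^r$ with $r\ge1$, and $|g(\theta,x)-g(\psi,x)|\le D_g(x)|\theta-\psi|$. Let $w_i$ be bounded $\mathcal F_{t_i}$-measurable matrices, and let $0<\delta<1$. On the event
$$E_n=\Big\{\frac1n\sum_i\xi_i^{2r+2}\zeta_i^2\le n^\delta,\quad\sum_iD_g(x_i)\le n^3\Big\},$$
and outside a negligible event,
$$\sup_\theta\Big|\frac1T\sum_ig(\theta,x_i)^\top w_ie_i\Big|\le Cn^\delta(T^{-1/2}+h^{1/2}).$$
\end{lemma}

\pf For $t_i\le t\le t_{i+1}$, Gronwall's inequality gives $|X_t-x_i-(B_t-B_{t_i})|\le Ch\xi_i\zeta_i$. Hence
\begin{equation}\label{inc}
|X_t-x_i|\le Ch^{1/2}\xi_i\zeta_i,\qquad|\Delta_iX\Delta_iX^\top-\Delta_iB\Delta_iB^\top|\le Ch^{3/2}\xi_i^2\zeta_i^2.
\end{equation}
This proves (\ref{step}), because
$$r_i=\int_{t_i}^{t_{i+1}}[\mu_\vartheta(X_t,v_t)-\mu_\vartheta(x_i,v_t)]dt-b(x_i)(\Delta_iX\Delta_iX^\top-\Delta_iB\Delta_iB^\top).$$
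Since $r+3\le2r+2$, the terms $r_i$ contribute at most $Cn^\delta h^{1/2}$ on $E_n$.

By It\^o's formula, $e_i-r_i$ is a stochastic integral over $[t_i,t_{i+1}]$ whose integrand is bounded by $C\xi_i\zeta_i$. So $\Phi(\theta)=\sum_ig(\theta,x_i)^\top w_i(e_i-r_i)$ is the terminal value of a continuous local martingale whose bracket is at most $CTn^\delta$ on $E_n$. Lemma \ref{Fexp} gives
$$\mathbb V\big(E_n\cap\{|\Phi(\theta)|>n^\delta\sqrt T\}\big)\le2e^{-cn^\delta}.$$
Apply this at each point of an $n^{-6}$-net of $\Theta$ with $O(n^{6p})$ points. On $E_n$ we have $|e_i-r_i|\le C\xi_i\zeta_i^2\le Cn^2$, so $\Phi$ has Lipschitz constant at most $Cn^5$. The bound therefore extends to $\Theta$. \epf

The next lemma takes the place of ergodicity.

\begin{lemma}\label{Locc}
For each ball $U$ there is $C$ such that, for every run covering an interval $[s,s+\lambda)$, outside a negligible event,
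$$\overline{1_U(x_i)}\ge\frac1C\exp\Big(-\frac C\lambda\int_s^{s+\lambda}|X_t|^2dt\Big)-C\lambda^{-1/4}-Ch^{1/2}\,\overline{\xi_i\zeta_i}.$$
\end{lemma}

\pf Let $z$ be the centre of $U$, and let $U'$ be the concentric ball of half the radius. Put $f(x)=e^{-\alpha|x-z|^2}$. The drift has linear growth, so for all $u\in\Gamma$,
$$\mathcal L_\vartheta^uf(x)\ge f(x)\big[2\alpha^2\underline\sigma^2|x-z|^2-C\alpha(1+|x-z|^2)\big].$$
For a fixed large $\alpha$ this gives $\mathcal L_\vartheta^uf\ge f-C1_{U'}$. By It\^o's formula,
$$C\int_s^{s+\lambda}1_{U'}(X_t)dt\ge\int_s^{s+\lambda}f(X_t)dt-1-\Big|\int_s^{s+\lambda}\nabla f(X_t)\cdot dB_t\Big|.$$
As $\nabla f$ is bounded, Lemma \ref{Fexp} bounds the last term by $\lambda^{3/4}$ outside a negligible event. Divide by $\lambda$ and apply Jensen's inequality to the mean of $f(X_t)$. Finally, take a Lipschitz function between $1_{U'}$ and $1_U$, and use (\ref{inc}) to pass from the integral to the sum. \epf

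In the rest of this section Assumption \ref{B} holds, and the true parameter is $\theta_n=\theta^0+O(T^{-1/2})$.

\begin{lemma}\label{Lpilot}
{\rm(a)} $X_t=O_*(1)$. For each $r\ge1$ and each ball $U$ there are $c,C$ such that every run satisfies, outside a negligible event,
$$\overline{\xi_i^{2r}}\le C,\qquad\overline{1_U(x_i)}\ge c,\qquad\overline{\dot a(\theta^0,x_i)^\top\dot a(\theta^0,x_i)}\succeq c\,\Id.$$

{\rm(b)} $\check\theta-\theta^0=O_*(n^\delta(T^{-1/2}+h^{1/2}))$ for every $\delta>0$.
\end{lemma}

\pf For $f=(1+|x|^2)^r$, condition (B2) gives
\begin{equation}\label{lyap}
\mathcal L_\theta^uf\le C-cf\qquad(\theta\in\Theta,\ u\in\Gamma).
\end{equation}
It\^o's formula yields $X_t=O_*(1)$, and then $\lambda^{-1}\int_s^{s+\lambda}f(X_t)dt\le C+O_*(\lambda^{-1/2})$. The first bound in (a) follows from (\ref{inc}), and the second from Lemma \ref{Locc}.

Put $A(\theta,x)=\int_0^1\dot a(\theta^0+s(\theta-\theta^0),x)ds$, so that $\phi(\theta,x)=A(\theta,x)(\theta-\theta^0)$. Consider the compact set of pairs $(\theta,z)$ with $\theta\in\Theta$, $|z|=1$ and $\theta-\theta^0=|\theta-\theta^0|z$. For each pair, $A(\theta,\cdot)z\not\equiv0$ by (A4) or (B3). So there are $c>0$ and finitely many balls such that each function $|A(\theta,\cdot)z|$ is at least $c$ on one of them. Hence, outside a negligible event,
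\begin{equation}\label{coer}
\overline{|A(\theta,x_i)z|^2}\ge c\quad\text{for all these pairs.}
\end{equation}
The case $\theta=\theta^0$ is the third bound in (a).

For (b), compare the contrast at $\check\theta$ and at $\theta^0$ as in (\ref{dec}), and use (\ref{coer}) for the run $i<n_0$. Outside a negligible event,
$$c\,\frac{n_0}n|\check\theta-\theta^0|\le\sup_\theta\Big|\frac1T\sum_{i<n_0}A(\theta,x_i)^\top\big(e_i+h\phi(\theta_n,x_i)\big)\Big|,$$
where $e_i=Y_i-ha(\theta_n,x_i)$. The terms $h\phi(\theta_n,x_i)$ contribute $O_*(T^{-1/2})$. For the others, apply Lemma \ref{Lnoise} to the columns of $A$, with $w_i=1_{\{i<n_0\}}\Id$. The complement of $E_n$ is negligible by (B1) and $X_t=O_*(1)$. Since $\Theta$ is bounded and $\delta$ is arbitrary, (b) follows. \epf

The following deterministic lemma explains the choice of (\ref{W}) and (\ref{Lam}). Given $0<c_0\le1\le C_0$, we call a square matrix $J$ \emph{admissible} if $J^s\succeq c_0\Id$ and $|J|\le C_0$.

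\begin{lemma}\label{Lrec}
Let $(J_k)$ be any admissible sequence, $0<\gamma\le c_0/C_0^2$, $R_0=0$ and $R_{k+1}=R_k+\gamma(\Id-R_kJ_k)$. Then $|R_k|\le2/c_0$. For means over any $m$ consecutive indices, with $\epsilon=\gamma+1/(\gamma m)$,
\begin{equation}\label{cal}
\overline{RJ}=\Id+O(\epsilon),\qquad\overline{RJ^sR^\top}=\overline{R^s}+O(\epsilon),\qquad\overline{RJ^sR^\top}\preceq\overline{(J^s)^{-1}}+O(\epsilon).
\end{equation}
If the $J_k$ are symmetric, then also $\overline{RJR^\top}\succeq(\overline J)^{-1}-O(\epsilon)$. The constants depend only on $c_0,C_0$.
\end{lemma}

\pf We have $|\Id-\gamma J_k|^2\le1-2\gamma c_0+\gamma^2C_0^2\le1-\gamma c_0$. Thus $|R_{k+1}|\le(1-\gamma c_0/2)|R_k|+\gamma$, which bounds $R_k$. Summing the recursion gives the first relation in (\ref{cal}). Summing
$$R_{k+1}R_{k+1}^\top-R_kR_k^\top=2\gamma(R_k^s-R_kJ_k^sR_k^\top)+O(\gamma^2)$$
gives the second. For $S=J_k^s$, the inequality $(R_k-S^{-1})S(R_k-S^{-1})^\top\succeq0$ reads $2R_k^s\preceq R_kSR_k^\top+S^{-1}$. Its mean, together with the second relation, gives the third. Finally, for symmetric $J_k$ put $S=\overline J$. The first relation gives
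$$0\preceq\overline{(R-S^{-1})J(R-S^{-1})^\top}=\overline{RJR^\top}-S^{-1}+O(\epsilon).$$
This is the last claim. \epf

Next we compare general volatilities with feedbacks. Let $\mathcal M$ be the set of probabilities $m$ on $\R^d\times\Gamma$ which have finite moments of all orders and satisfy
\begin{equation}\label{occm}
\int\mathcal L^u_{\theta^0}f(x)\,m(dx,du)=0\quad\text{for all }f\in C_c^\infty(\R^d).
\end{equation}
Put $I(m)=\int F\,dm$ and $\mathcal I=\{I(m):m\in\mathcal M\}$.

\begin{lemma}\label{Linf}
{\rm(a)} For $v\in\mathcal V$, the law $\pi_v$ exists and is unique, and $c\,\Id\preceq I_v\preceq C\,\Id$ uniformly in $v$. If $m\in\mathcal M$ is carried by the graph of $v$, then $I(m)=I_v$.

{\rm(b)} For each $m\in\mathcal M$ there is $I'$ in the closure of $\{I_v:v\in\mathcal V\}$ with $I'\preceq I(m)$.

{\rm(c)} If $d=p=1$, then $I(m)\le\sup_vI_v$ for each $m\in\mathcal M$.
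\end{lemma}

\pf We omit $\theta^0$ from the notation.

(a) Let $\Pi_t^v$ be the semigroup of the diffusion with feedback $v$. By (\ref{lyap}), $\Pi_2^v$ satisfies the drift condition of Lemma \ref{Fharris} with $f=1+|x|^2$. Lemma \ref{Fdiff}(2) gives $\Pi_2^v(x,\cdot)\ge c_R\Pi_1^v(0,\cdot)$ for $|x|\le R$. None of the constants depends on $v$. Hence $\pi_v$ exists, is unique, and
\begin{equation}\label{erg}
\|\Pi_t^v(x,\cdot)-\pi_v\|_{TV}\le C(1+|x|^2)e^{-ct}\quad\text{for all }v\in\mathcal V.
\end{equation}
By (\ref{erg}) and Lemma \ref{Lpilot}(a), each moment of $\pi_v$ is bounded uniformly in $v$, and $\inf_v\pi_v(U)>0$ for every ball $U$. With (B3) and compactness of the unit sphere, this bounds $I_v$ on both sides. If $m$ is carried by the graph of $v$, then its first marginal is invariant by Lemma \ref{Fdiff}(1), and so equals $\pi_v$.

(b) Let $(\mathsf x,\mathsf u)$ have law $m$, let $Z$ be independent of it, and let $\nu_\epsilon$ be the law of $\mathsf x_\epsilon=\mathsf x+\epsilon Z$. The functions
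$$v_\epsilon(x)=E[\mathsf u\mid\mathsf x_\epsilon=x],\qquad g_\epsilon(x)=E[\mu(\mathsf x,\mathsf u)\mid\mathsf x_\epsilon=x]$$
are smooth, and $v_\epsilon\in\mathcal V$. Apply (\ref{occm}) to the translates of $f$ and integrate against the law of $\epsilon Z$. This gives
$$\int\big[g_\epsilon\cdot\nabla f+\tfrac12\tr(v_\epsilon\nabla^2f)\big]d\nu_\epsilon=0.$$
By Lemma \ref{Fdiff}(1), there is a diffusion with coefficients $(g_\epsilon,v_\epsilon)$ and all marginals $\nu_\epsilon$. Since $\mu$ is affine in $u$ and Lipschitz in $x$,
$$\int|g_\epsilon(x)-\mu(x,v_\epsilon(x))|^2\nu_\epsilon(dx)\le E|\mu(\mathsf x,\mathsf u)-\mu(\mathsf x_\epsilon,\mathsf u)|^2\le C\epsilon^2.$$
By Girsanov's theorem, the law of this diffusion on $[0,t]$ has relative entropy at most $Ct\epsilon^2$ with respect to the diffusion with feedback $v_\epsilon$ started from $\nu_\epsilon$. Pinsker's inequality and (\ref{erg}) give
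$$\|\nu_\epsilon-\pi_{v_\epsilon}\|_{TV}\le C\epsilon\sqrt t+Ce^{-ct},$$
which tends to zero for $t=1/\epsilon$. The moments of both laws are bounded, and $u\mapsto u^{-1}$ is matrix convex. Therefore
$$I_{v_\epsilon}=EF(\mathsf x_\epsilon,v_\epsilon(\mathsf x_\epsilon))+o(1)\preceq EF(\mathsf x_\epsilon,\mathsf u)+o(1)=I(m)+o(1).$$
Take for $I'$ a limit point of $I_{v_\epsilon}$.

(c) Let $\nu$ be the law of $\mathsf x$, and let $\eta(x)=1/E[\mathsf u\mid\mathsf x=x]$, taken with values in $[\eta_-,\eta_+]=[1/\max\Gamma,1/\min\Gamma]$. By a cutoff, (\ref{occm}) extends to all $f$ with $f'\in C_c^\infty$. So $\rho=\nu/\eta$ solves $\rho'=2(a\eta+b)\rho$ in the sense of distributions. It follows that $\rho$ is a multiple of
$$\rho_\eta(x)=\exp\Big(2\int_0^x(a\eta+b)(y)\,dy\Big)\le Ce^{-cx^2},$$
where the bound comes from (B2) and is uniform in $\eta$. The same calculation shows that
\begin{equation}\label{Iv}
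I_v=\int\dot a^2\eta^2\rho_\eta\,dx\Big/\int\eta\rho_\eta\,dx\quad\text{when }v=1/\eta\in\mathcal V.
\end{equation}
For $u\in\Gamma$ we have $1/u\le\eta_-+\eta_+-\eta_-\eta_+u$. Hence
$$I(m)\le\Psi(\eta):=\int\dot a^2\,[(\eta_-+\eta_+)\eta-\eta_-\eta_+]\,\rho_\eta\,dx\Big/\int\eta\rho_\eta\,dx.$$
By dominated convergence, $\Psi$ is weak$^*$ continuous on the measurable functions with values in $[\eta_-,\eta_+]$. Those with values in $\{\eta_-,\eta_+\}$ are weak$^*$ dense. For such a function the square bracket equals $\eta^2$, so mollifying it and using (\ref{Iv}) gives $\Psi(\eta)\le\sup_vI_v$. By density this bound holds for every $\eta$. \epf

Below, $\delta$ denotes a sufficiently small positive number. For the analysis, we replace each nonadmissible $V_j$ in (\ref{W}), and then each nonadmissible $J_k$ in (\ref{Lam}), by $\Id$. The two sequences have their own constants $c_0,C_0$. This keeps $K_i$ measurable with respect to $\mathcal F_{t_i}$, and it makes $W_j$ and $\Lambda_k$ bounded. Put
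$$H_k=\frac1L\sum_{k(i)=k}\dot a_i^\top W_{j(i)}\,\Delta_i\br B\,W_{j(i)}^\top\dot a_i.$$

\begin{lemma}\label{Lblock}
The constants can be chosen so that, outside a negligible event, no replacement occurs. Moreover:

{\rm(a)} $H_k=J_k^s+O_*(n^{-\delta})$.

{\rm(b)} There are random matrices $I_k^\pm$ with $\dist(I_k^\pm,\mathcal I)=o_*(1)$ and
\begin{equation}\label{sand}
I_k^--O_*(n^{-\delta})\preceq J_k^s\preceq I_k^++O_*(n^{-\delta}).
\end{equation}

{\rm(c)} Fix $v\in\mathcal V$. On the event that $v_t=v(X_t)$ almost everywhere in block $k$, we have $J_k=I_v+o_*(1)$.
\end{lemma}

\pf Let $u_j\in\Gamma$ be the mean of $v_t$ over cell $j$. The variables $\Delta_iB\Delta_iB^\top-\Delta_i\br B$ are martingale differences of size $O_*(h)$. Burkholder's inequality and (\ref{inc}) give $V_j=u_j+O_*(\ell^{-1/2})$. So, outside a negligible event, all $V_j$ are admissible with $c_0=\min(1,\underline\sigma^2/2)$ and $C_0=\max(1,2\bar\sigma^2)$. The estimate for $V_j$ remains true after the replacement.

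Divide each block into \emph{windows} of $\ell^2$ cells, and let $v_t^-\in\Gamma$ be the mean of $v$ over the window containing $t$. Let $m_k^+$ and $m_k^-$ be the normalized occupation measures of $(X_t,v_t)$ and $(X_t,v_t^-)$ on block $k$. Put $I_k^\pm=\int F\,dm_k^\pm$.

Consider a window starting at time $s$, and let $A=\dot a(\theta^0,X_s)$. Its duration is $\ell^3h\le C\ell^{-2}$, so $X$ oscillates by $O_*(\ell^{-1})$ on it. By Lemma \ref{Lpilot}(b), $\dot a_i=A+O_*(n^{-\delta})$ there. Up to $O_*(n^{-\delta})$, the matrices $J_k$ and $H_k$ are thus the means, over the windows of the block, of
$$A^\top\overline WA\qquad\text{and}\qquad A^\top\overline{WVW^\top}A.$$
Apply Lemma \ref{Lrec} to each window, with $\gamma=1/\ell$ and $m=\ell^2$. Up to $O(1/\ell)$, it gives
$$(\overline V)^{-1}\preceq\overline{WVW^\top}=\overline{W^s}\preceq\overline{V^{-1}}.$$
Up to $O_*(n^{-\delta})$, the left side is $(v_s^-)^{-1}$ and the right side is $\overline{u_j^{-1}}$. By Jensen's inequality, the latter is at most the mean of $v_t^{-1}$ over the window. This proves (a) and (\ref{sand}) before the replacement of $J_k$. By Lemma \ref{Lpilot}(a) and (\ref{inc}), $I_k^-\succeq c\,\Id$ and $|J_k|\le C$ outside a negligible event. So the $J_k$ are admissible for suitable constants outside a negligible event, and their replacement does not affect these estimates.

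Now take any sequence of priors and blocks $k=k_n$. For $f\in C_c^\infty$, It\^o's formula gives
$$\int\mathcal L_{\theta^0}^uf\,dm_k^+=O_*(L^{-1/2}).$$
The corresponding integral for $m_k^-$ differs from this by $O_*(\ell^{-1})$, because $\mathcal L^u_{\theta^0}f(x)$ is affine in $u$ and Lipschitz in $x$. All moments of $m_k^\pm$ have bounded expectations. So these random measures are tight in the Wasserstein space of any fixed order, and we choose an order larger than the growth exponent of $F$. Every limit in law belongs to $\mathcal M$ almost surely: its moments are finite by Fatou's lemma, and (\ref{occm}) need only be checked for countably many $f$. Since $m\mapsto\int F\,dm$ is continuous, $\dist(I_k^\pm,\mathcal I)\to0$ in probability. The priors and blocks were arbitrary, so (b) follows.

On the event in (c), continuity of $v$ gives $V_j=v(X_s)+o_*(1)$ in a window starting at $s$. The first relation in (\ref{cal}) then gives $\overline W=v(X_s)^{-1}+o_*(1)$, so $J_k=I_k^++o_*(1)$. Also $\int|u-v(x)|\,dm_k^+=0$ on this event. Pass to the limit jointly with its indicator and use Lemma \ref{Linf}(a). This yields $I_k^+=I_v+o_*(1)$ on the event. \epf

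Finally, put $\tau(s)=t_{n_0}+sNL$, let $K(t)=K_i$ on $[t_i,t_{i+1})$, and define
$$M_s^n=\frac1{\sqrt{NL}}\int_{\tau(0)}^{\tau(s)}K(t)\,dB_t,\qquad S^n_{s,t}=\frac{\br{M^n}_t-\br{M^n}_s}{t-s}$$
for times in $[0,1]$. Let $\Sigma^\downarrow$ be the compact convex set of all $S\succeq0$ such that $S\preceq S'$ for some $S'\in\Sigma$.

\begin{lemma}\label{Lmart}
{\rm(a)} $\sqrt{NL}(\hat\theta_n-\theta_n)=M_1^n+O_*(n^{-\delta})$.

{\rm(b)} $S^n_{s,t}=O_*(1)$ uniformly in $s<t$, and $|\br{M^n}_1|\le C$ outside a negligible event.

{\rm(c)} For fixed $s<t$, $\dist(S^n_{s,t},\Sigma^\downarrow)=o_*(1)$. If $d=p=1$, then $\dist(S^n_{s,t},\Sigma)=o_*(1)$.

{\rm(d)} Fix $s<t$ and $v\in\mathcal V$. On the event that $v_r=v(X_r)$ for almost every $r\in[\tau(s),\tau(t)]$, we have $S^n_{s,t}=I_v^{-1}+o_*(1)$.
\end{lemma}

\pf (a) Put $e_i^*=Y_i^*-ha(\theta_n,x_i)-\Delta_iB$. By (\ref{step}), uniformly over the priors,
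$$e_i^*=O_*(h),\qquad E[e_i^*\mid\mathcal F_{t_i}]=O_*(h^{3/2}).$$
We claim that the last bound improves to $O_*(h^2)$ if $b=0$ or $d=1$. On $[t_i,t_{i+1}]$, the process $y_t=X_t-x_i$ is $O_*(h^{1/2})$, and $E[y_t\mid\mathcal F_{t_i}]=O_*(h)$. For $b=0$, Taylor's formula for $a(\theta_n,x_i+y_t)$ proves the claim. For $d=1$, write $Y_i^*=f(y_{t_{i+1}})$, where $f(y)=y-by^2-\frac13(b'-2b^2)y^3$ and $b,b'$ are evaluated at $x_i$. The drift of $f(y_t)$ is
$$f'(y_t)a(\theta_n,X_t)+v_t\big[f'(y_t)b(X_t)+\tfrac12f''(y_t)\big].$$
In the square bracket the terms of order zero and one in $y_t$ cancel, so it is $O_*(h)$. The first term equals $a+(\partial_xa-2ab)y_t+O_*(h)$, with coefficients evaluated at $(\theta_n,x_i)$. This proves the claim.

Since $K_i=O_*(1)$, Burkholder's inequality gives
$$\frac1{\sqrt T}\sum_iK_ie_i^*=O_*(h^{1/2}+\sqrt T\,h^\omega),$$
where $\omega=1$ if $b=0$ or $d=1$, and $\omega=1/2$ otherwise. By (B4) this is $O_*(n^{-\delta})$.

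When no replacement occurs, Taylor's formula shows that (\ref{RLSE}) minus $\theta_n$ equals
$$(\Id-\overline{\Lambda J})(\check\theta-\theta_n)+O_*(1)|\check\theta-\theta_n|^2+\frac1{NL}\sum_iK_i(\Delta_iB+e_i^*),$$
with the mean taken over all blocks. Summing (\ref{Lam}) gives $\Id-\overline{\Lambda J}=\ell\Lambda_N/N$. So $\sqrt T$ times the first term is $O(\ell^2/\sqrt T)=O(\ell^{-1/2})$. By Lemma \ref{Lpilot}(b), $\sqrt T$ times the second term is $O_*(n^\epsilon(T^{-1/2}+\sqrt T\,h))$ for every $\epsilon>0$. This is $O_*(n^{-\delta})$ because $\beta>1/3$. As $M_1^n=O_*(1)$ and $\theta^0$ is interior, the projection onto $\Theta$ acts only on a negligible event. Negligible events do not affect (a), since $\Theta$ is bounded.

(b) The first claim follows from $K_i=O_*(1)$. The second follows from $\br{M^n}_1=\overline{\Lambda H\Lambda^\top}$ and Lemma \ref{Lblock}(a).

(c) Now take means over the blocks contained in $[\tau(s),\tau(t)]$. Their number is of order $N$, and $N/\ell\to\infty$. The incomplete blocks at the two ends contribute $O_*(1/N)$. Lemmas \ref{Lblock}(a) and \ref{Lrec} give
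\begin{equation}\label{Sn}
S^n_{s,t}=\overline{\Lambda J^s\Lambda^\top}+o_*(1)=\overline{\Lambda^s}+o_*(1)\preceq\overline{(J^s)^{-1}}+o_*(1).
\end{equation}
By Lemmas \ref{Lblock}(b) and \ref{Linf}(b), $J_k^s\succeq I_k'-o_*(1)$ for some $I_k'$ with $(I_k')^{-1}\in\Sigma$. As $J_k^s\succeq c_0\Id$, this implies $(J_k^s)^{-1}\preceq(I_k')^{-1}+o_*(1)$. The first claim follows from the convexity of $\Sigma$.

If $d=p=1$, Lemma \ref{Lrec} also gives $S^n_{s,t}\ge1/\overline J-o_*(1)$. By Lemmas \ref{Lblock}(b) and \ref{Linf}(c), $\overline J\le\sup_vI_v+o_*(1)$. This proves the second claim.

(d) On the given event, Lemma \ref{Lblock}(c) and (\ref{cal}) give $\overline\Lambda I_v=\Id+o_*(1)$. Insert this in the second equality of (\ref{Sn}). \epf

\section{An example}

Consider the Ornstein--Uhlenbeck equation
$$dX_t=-\theta^0X_t\,dt+dB_t,\qquad\Gamma=[\underline\sigma^2,\bar\sigma^2],\qquad\kappa=\bar\sigma^2/\underline\sigma^2,$$
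which is also the example of \cite{FF}. Let $\Theta\subset(0,\infty)$ be a compact interval with $\theta^0$ in its interior, and let $\beta>1/3$. Then Assumption \ref{B} holds, and $T\,\hE|\hat\theta_n-\theta^0|^2$ converges to the minimax constant $R^*=1/\inf_vI_v$. We claim that
\begin{equation}\label{OU}
\tfrac45\,\theta^0\kappa^{1/3}\le R^*\le5\,\theta^0\kappa^{1/3}.
\end{equation}

After the change of variable $x=\underline\sigma y/\sqrt{\theta^0}$, formula (\ref{Iv}) becomes
$$\theta^0I_v=\frac{\int y^2\eta^2\rho\,dy}{\int\eta\rho\,dy},\qquad\eta=\frac{\underline\sigma^2}v\in[1/\kappa,1],\qquad\rho(y)=\exp\Big(-2\int_0^ys\,\eta(s)\,ds\Big).$$
Let $\alpha_1$ and $\alpha_2$ be the contributions of $(0,\infty)$ to the numerator and the denominator. We have $\int_0^\infty y\eta\rho\,dy=1/2$ and $\rho\le e^{-y^2/\kappa}$. The Cauchy--Schwarz inequality gives $\alpha_1\ge(4\pi\kappa)^{-1/2}$. Splitting $\alpha_2$ at $r>0$ and using the same inequality gives $\alpha_2\le r+(\alpha_1/r)^{1/2}$. With $r=\alpha_1^{1/3}$,
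$$\alpha_2/\alpha_1\le2\alpha_1^{-2/3}\le2(4\pi\kappa)^{1/3}<5\kappa^{1/3}.$$
The negative half-line is treated in the same way, which proves the upper bound.

For the lower bound, take $\eta=1$ for $|y|\le\kappa^{-1/6}$ and $\eta=1/\kappa$ elsewhere. Then $\alpha_1\le(\frac13+\frac{\sqrt\pi}4)\kappa^{-1/2}$ and $\alpha_2\ge\frac23\kappa^{-1/6}$. Mollifying $\eta$ completes the proof of (\ref{OU}).

We compare this with the ordinary LSE $\tilde\theta_n$, for which $w_i=1$. Take $v_t=\bar\sigma^2$ for $t\le T/(\kappa+1)$ and $v_t=\underline\sigma^2$ afterwards. Under these priors, in probability,
$$\frac1T\int_0^TX_t^2dt\to\frac{\underline\sigma^2\kappa}{\theta^0(\kappa+1)},\qquad\frac1T\int_0^TX_t^2v_t\,dt\to\frac{\underline\sigma^4\kappa}{2\theta^0}.$$
The error of $\tilde\theta_n$ is $-\int_0^TX_tdB_t/\int_0^TX_t^2dt+o_P(T^{-1/2})$. The martingale central limit theorem and Fatou's lemma give
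$$\liminf_nT\,\hE|\tilde\theta_n-\theta^0|^2\ge\theta^0\frac{(\kappa+1)^2}{2\kappa}\ge\frac{\theta^0\kappa}2.$$
Thus the asymptotic worst case risk of the ordinary LSE is at least $\kappa^{2/3}/10$ times that of the robust LSE. Under any constant volatility both estimators have asymptotic variance $2\theta^0$, so the difference appears only when the volatility varies.

\section{Conclusion}

The least squares estimator of the drift parameter of a $G$-SDE is strongly consistent without stationarity or ergodicity. For smooth dissipative equations, two linear recursions turn it into an estimator which attains the exact local asymptotic minimax risk. For the losses in Theorem \ref{T2}(iii), an arbitrary adapted volatility and discrete data cost no more than the least favourable state dependent volatilities and a continuous record.

Two questions remain. Outside the case $d=p=1$, we have identified the limit of the upper expectations only for convex test functions. We have also not shown that the restrictions on the sampling step in (B4) are necessary.

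\begin{thebibliography}{99}\small
\bibitem{ABG} A. Arapostathis, V. S. Borkar, M. K. Ghosh, \emph{Ergodic Control of Diffusion Processes}, Cambridge University Press, 2012.
\bibitem{DHP} L. Denis, M. Hu, S. Peng, Function spaces and capacity related to a sublinear expectation: application to $G$-Brownian motion paths, \emph{Potential Anal.} 34 (2011), 139--161.
\bibitem{DMST} Y. Deshpande, L. Mackey, V. Syrgkanis, M. Taddy, Accurate inference for adaptive linear models, \emph{Proc. ICML}, 2018.
\bibitem{DNS} Y. Dolinsky, M. Nutz, H. M. Soner, Weak approximation of $G$-expectations, \emph{Stochastic Process. Appl.} 122 (2012), 664--675; arXiv:1103.0575.
\bibitem{FF} C. Fei, W. Fei, Consistency of least squares estimation to the parameter for stochastic differential equations under distribution uncertainty, arXiv:1904.12701.
\bibitem{FZ} C. Feng, H. Zhao, Ergodicity of sublinear Markovian semigroups, arXiv:1705.03549.
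\bibitem{Fi} A. Figalli, Existence and uniqueness of martingale solutions for SDEs with rough or degenerate coefficients, \emph{J. Funct. Anal.} 254 (2008), 109--153.
\bibitem{FV} D. P. Foster, R. V. Vohra, Asymptotic calibration, \emph{Biometrika} 85 (1998), 379--390.
\bibitem{Go} E. Gobet, LAN property for ergodic diffusions with discrete observations, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 38 (2002), 711--737.
\bibitem{HM} M. Hairer, J. C. Mattingly, Yet another look at Harris' ergodic theorem for Markov chains, in \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Birkh\"auser, 2011; arXiv:0810.2777.
\bibitem{HLWZ} M. Hu, H. Li, F. Wang, G. Zheng, Invariant and ergodic measures for $G$-diffusion processes, arXiv:1409.3430.
\bibitem{HLPQ} W. Huang, C. Liu, S. Peng, B. Qu, Ergodicity and mixing of sublinear expectation system and applications, arXiv:2411.03512.
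\bibitem{Hu} P. J. Huber, Robust estimation of a location parameter, \emph{Ann. Math. Statist.} 35 (1964), 73--101.
\bibitem{Ka} R. A. Kasonga, The consistency of a non-linear least squares estimator from diffusion processes, \emph{Stochastic Process. Appl.} 30 (1988), 263--275.
\bibitem{Ke} M. Kessler, Estimation of an ergodic diffusion from discrete observations, \emph{Scand. J. Statist.} 24 (1997), 211--229.
\bibitem{KS} N. V. Krylov, M. V. Safonov, A certain property of solutions of parabolic equations with measurable coefficients, \emph{Math. USSR Izv.} 16 (1981), 151--164.
\bibitem{LSWY} L. Lin, Y. Shi, X. Wang, S. Yang, Sublinear expectation linear regression, arXiv:1304.3559.
\bibitem{Pe} S. Peng, \emph{Nonlinear Expectations and Stochastic Calculus under Uncertainty}, Springer, 2019.
\bibitem{RY} D. Revuz, M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.
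\bibitem{Tr} D. Trevisan, Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients, \emph{Electron. J. Probab.} 21 (2016); arXiv:1507.01357.
\bibitem{vdV} A. W. van der Vaart, \emph{Asymptotic Statistics}, Cambridge University Press, 1998.
\bibitem{XP} K.-L. Xu, P. C. B. Phillips, Adaptive estimation of autoregressive models with time-varying variances, \emph{J. Econometrics} 142 (2008), 265--280.
\bibitem{YY} S. Yang, J. Yao, Linear regression under model uncertainty, arXiv:2108.02140.
\bibitem{YKZ} M. Ying, K. Khamaru, C.-H. Zhang, Adaptive linear estimating equations, arXiv:2307.07320.
\bibitem{ZZ} D. Zhao, H. Zhao, The existence of invariant sublinear expectations for $G$-SDEs, arXiv:2606.15203.
\end{thebibliography}

\end{document}
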